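# Sharp Thresholds for Measuring Interlayer Tail Dependence in Inhomogeneous Random Graphs with Weibull Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Wang proved that the upper tail dependence (UTD) of regularly varying node weights can be estimated consistently from the degrees of a multilayer inhomogeneous random graph. We study how far the tail assumption can be relaxed, for two Norros–Reittu layers whose weights share a continuous, unbounded marginal distribution. For layers of equal intensity, their estimator is consistent for all copulas with a UTD coefficient and all intermediate sequences if and only if the margin is square-root insensitive.

For known Weibull tails $e^{-w^\gamma}$ and known intensities, we then find the limit of all estimators. Suppose that the UTD has settled among the top $t_N$ of $N$ nodes. If $\gamma\le1/2$, the minimax risk tends to zero. If $1/2<\gamma<1$, it drops from the trivial value $1/2$ to $0$ at $\log t_N\sim\gamma^2(\log N)^{2-1/\gamma}/(3c)$, where $c$ is the sum of the two intensities. We also find the sharp threshold for every $\gamma\ge1$. Below the threshold we construct two sequences of weight laws, one with identical hubs in the two layers and one with disjoint hubs, whose graphs are asymptotically indistinguishable.

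## 1. Introduction

Whether the hubs of one layer are also hubs of another is a basic question about a multilayer network. In the multilayer inhomogeneous random graph (MIRG) of Cirkovic, Wang and Cline [2], it is a question about latent node weights. Han and Wang [1] measure the overlap by the UTD coefficient of the weights. They show that its empirical version, computed from degrees, is consistent under multivariate regular variation.

Regular variation also underlies the work on tail index estimation in these graphs. Bhattacharjee and Schulte [3] proved consistency of the Hill estimator, Cirkovic, Wang and Cline [4] proved asymptotic normality, and Wang [5] analyzed automatic threshold selection. Yet lighter tails often fit observed degrees at least as well as power laws [6], and sublinear preferential attachment produces stretched exponential degrees [7].

For a single mixed Poisson count, the effect of a lighter tail is well studied. The count inherits the tail of its mixing law under square-root insensitivity, which holds for Weibull shapes below $1/2$ [8, 9, 10]. Other tail classes are treated in [11]. Mixing laws and their functionals have been estimated through Laguerre expansions [12] and convex duality [13], and Ali [15] obtained the minimax exponent for a latent proportion in bivariate Poisson mixtures. These results do not say whether the dependence between layers can be recovered once large degrees no longer identify large weights.

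We address this question for two Norros–Reittu layers with a common weight margin.

1. **The limit of the empirical estimator.** For layers of equal intensity and a continuous, unbounded margin, square-root insensitivity is necessary and sufficient for the conclusion of [1]. For Weibull shapes $1/2<\gamma\le1$, the estimator tends to zero whatever the true UTD is.
2. **The limit of every estimator.** For each Weibull shape $\gamma>1/2$ there is an explicit critical number of top nodes. Dependence that settles only among fewer nodes cannot be estimated uniformly over copulas, even from the whole graph.
3. **Sharpness.** Above the critical number, the degree pairs suffice, provided that the shape and the layer intensities are known. For $\gamma\le1/2$ every intermediate sequence suffices.

The lower bound uses Le Cam's two-point method, with Laguerre functions (cf. [12, 13]) and moment matching (cf. [14]). For $\gamma>1$, both bounds use the weighted polynomial theory of Mhaskar, Lubinsky and Saff [18, 19].

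Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Model

### 2.1. Multilayer inhomogeneous random graph

Let $\mathbf W_i=(W_{i1},W_{i2})$, $i\le N$, be i.i.d. copies of a positive vector $\mathbf W=(W_1,W_2)$. Its copula is $C$, and both margins have the continuous distribution function $F$, with $\bar F=1-F$. Put $T_l=\sum_iW_{il}$. Given the weights, the symmetric adjacency tensor $\mathbf A(N)$ has independent entries
$$A_{ijl}\sim\operatorname{Poisson}(c_lW_{il}W_{jl}/T_l),\qquad i\le j,\quad l=1,2 .$$
The intensities $c_1,c_2>0$ are fixed, and $c=c_1+c_2$. This is the MIRG with linear connection functions, so each layer is a Norros–Reittu graph [16]. The simulations in [1] use $c_1=c_2=1$. The degree $D_{il}=\sum_jA_{ijl}$ is conditionally $\operatorname{Poisson}(c_lW_{il})$.

### 2.2. Upper tail dependence

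Define
$$\lambda(q)=\frac{1-2q+C(q,q)}{1-q},\qquad \lambda_U=\lim_{q\uparrow1}\lambda(q).$$
Throughout, $t_N$ is an intermediate sequence of integers: $t_N\to\infty$ and $t_N/N\to0$. Let $\hat u_l$ be the empirical $(1-t_N/N)$-quantile of the degrees in layer $l$. With the convention $0/0=0$, the estimator of [1] is
$$\hat\lambda_{D(N)}=\frac{\#\{i:D_{i1}>\hat u_1,\ D_{i2}>\hat u_2\}}{\#\{i:D_{i1}>\hat u_1\}}.$$

The law $F$ is *square-root insensitive* if $\bar F((s+y)^2)\sim\bar F(s^2)$ as $s\to\infty$, for every real $y$. Examples are regularly varying laws, lognormal laws and Weibull laws of shape below $1/2$.

### 2.3. Minimax risk

Using the top $t_N$ nodes presumes that $\lambda(q)$ has settled at that level. Accordingly, fix any nonnegative sequence $\varepsilon_N\to0$. Let $\mathcal C_N$ be the class of copulas for which $\lambda_U$ exists and
$$|\lambda(q)-\lambda_U|\le\varepsilon_N\qquad\text{for }1-t_N/N\le q<1 .$$
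The minimax risk is
$$R_N=\inf_{\tilde\lambda}\ \sup_{C\in\mathcal C_N}\mathbb E\,|\tilde\lambda(\mathbf A(N))-\lambda_U| ,$$
where the estimator may depend on $F$, $c_1$, $c_2$ and $(t_N)$.

If the weights were observed, counting joint exceedances would give risk at most $\varepsilon_N+t_N^{-1/2}$ for every $F$. Any failure of $R_N\to0$ is therefore the cost of observing only the graph.

## 3. Theoretical results

**Theorem 3.1 (Range of the empirical estimator).** *Let $c_1=c_2$, and let $F$ be continuous with unbounded support.*

*(a) The convergence $\hat\lambda_{D(N)}\xrightarrow{p}\lambda_U$ holds for every intermediate sequence and every copula for which $\lambda_U$ exists if and only if $F$ is square-root insensitive.*

*(b) If $\bar F(w)=e^{-w^\gamma}$ with $1/2<\gamma\le1$, then $\hat\lambda_{D(N)}\xrightarrow{p}0$ for every copula and every intermediate sequence.*

For the remaining results, $c_1,c_2>0$ are arbitrary and
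$$\bar F(w)=e^{-w^\gamma},\qquad x_N=\log(N/t_N).$$
Put $r_c=\operatorname{arsinh}(c^{-1/2})$ and $B_\gamma=\sqrt\pi\,\Gamma(\gamma)/\Gamma(\gamma+\frac12)$, and define
$$\Psi(x)=\begin{cases}\dfrac{\gamma^2}{3c}\,x^{2-1/\gamma},&1/2<\gamma<1,\\[2mm](r_c\coth r_c-1)\,x,&\gamma=1,\\[1mm]\dfrac{\gamma-1}{\gamma B_\gamma}\,x\log x,&\gamma>1.\end{cases}$$

**Theorem 3.2 (Lower bound).** *Let $\gamma>1/2$ and $\limsup\log t_N/\Psi(x_N)<1$. For large $N$ there are copulas $C_{N,0}$ and $C_{N,1}$ with $\lambda(q)=0$ and $\lambda(q)=1$, respectively, for all $q\in[1-t_N/N,1)$, such that the total variation distance between the two laws of $\mathbf A(N)$ tends to zero. Consequently $R_N\to1/2$.*

Call a node a hub of a layer if its weight there exceeds the $(1-t_N/N)$-quantile. The two layers have the same hubs under $C_{N,1}$ and no common hub under $C_{N,0}$. The limit $1/2$ is the risk of ignoring the data.

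**Theorem 3.3 (Matching upper bound).** *Suppose that $0<\gamma\le1/2$, or that $\gamma>1/2$ and $\liminf\log t_N/\Psi(x_N)>1$. Then $R_N\to0$. This is achieved by estimators that use only the degree pairs and the known quantities $\gamma,c_1,c_2,(t_N)$.*

Solving $\log t_N=\Psi(\log(N/t_N))$ to first order gives the following.

**Corollary 3.1.** *For Weibull margins with $\gamma>1/2$, let $\Delta_N$ be the ratio in the table. Then $R_N\to0$ if $\liminf\Delta_N>1$, and $R_N\to1/2$ if $\limsup\Delta_N<1$.*

| Shape | $\Delta_N$ |
|---|---|
| $1/2<\gamma<1$ | $\dfrac{3(c_1+c_2)\log t_N}{\gamma^2(\log N)^{2-1/\gamma}}$ |
| $\gamma=1$ | $\dfrac{\log t_N}{(1-r_c^{-1}\tanh r_c)\log N}$ |
| $\gamma>1$ | $\dfrac{\gamma B_\gamma\log N}{(\gamma-1)\log(N/t_N)\log\log N}$ |

For example, if $t_N$ is a power of $\log N$, then $R_N\to0$ exactly when $\gamma\le1/2$. If $t_N=\lfloor N^\beta\rfloor$ with $0<\beta<1$, then $R_N\to0$ for every $\gamma<1$ and $R_N\to1/2$ for every $\gamma>1$. The threshold depends on the intensities only through their sum, so a dense layer compensates for a sparse one.

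## 4. Concluding remarks

The empirical UTD estimator fails before the information in the graph is exhausted. For equal intensities, $1/2<\gamma<1$ and $t_N=\lfloor N^\beta\rfloor$, it always reports asymptotic independence, although the same degrees allow uniformly consistent estimation of $\lambda_U$ over $\mathcal C_N$.

The copulas in Theorem 3.2 depend on $N$, so that theorem concerns uniform estimation and does not exclude consistency at a fixed copula. The estimators in Theorem 3.3 serve to prove sharpness, and we make no claim about their finite-sample performance. Unknown margins, layers with different shapes, nonlinear connection functions and the critical window are not treated here.

## Appendix A. Proofs of the theorems in Section 3

We write $K$ and $\kappa$ for positive constants that may change from line to line and depend on neither $N$ nor the copula. Inequalities are asserted for large $N$.

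### A.1. Auxiliary results

The first lemma is a case of the variance drop inequality [17].

**Lemma A.1.** *If $\xi_i=\xi(\mathbf W_i,D_{i1},D_{i2})$ is square integrable, then $\operatorname{Var}\sum_i\xi_i\le2N\operatorname{Var}\xi_1$.*

*Proof.* Condition on the weights and put $V_{ij}=\operatorname{Var}\mathbb E[\xi_i\mid A_{ij1},A_{ij2}]$. For $i\ne j$, the variables $\xi_i$ and $\xi_j$ share only $(A_{ij1},A_{ij2})$, so their covariance is at most $(V_{ij}+V_{ji})/2$. By orthogonality, $\sum_jV_{ij}\le\operatorname{Var}\xi_i$. The conditional variance of the sum is thus at most twice the sum of the conditional variances. The conditional mean of $\xi_i$ depends only on $\mathbf W_i$, so these means are i.i.d. The law of total variance finishes the proof. ∎

**Lemma A.2.** *Let $F$ have a finite fourth moment and let $\delta>0$. Given the weights, let $U_{il}\sim\operatorname{Poisson}((1+\delta)c_lW_{il})$ be independent. There is a randomized function of $(U_{il})$, not depending on the copula, whose law is within $o(1)$ of that of $\mathbf A(N)$ in total variation, uniformly in the copula.*

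*Proof.* Treat each layer separately, conditionally on the weights. Absorb $c_l$ into the weights and let $\mu$ be their expectation. By splitting $U_i$, obtain independent counts
$$U_i'\sim\operatorname{Poisson}((1+\delta/2)W_i),\qquad U_i''\sim\operatorname{Poisson}(W_i/\sqrt{N\mu}).$$
List $U_i'$ copies of each label $i$ in random order. This gives the first $S=\sum_iU_i'$ terms of an i.i.d. sequence with probabilities $W_i/T$, independent of $S$.

Draw $M\sim\operatorname{Binomial}(S,1/(2+\delta))$, so that $M\sim\operatorname{Poisson}(T/2)$. Pairing the first $2M$ terms of the sequence gives independent Poisson edge counts, with means $W_iW_j/T$ for $i<j$ and $W_i^2/(2T)$ for loops. These terms are available unless $2M>S$, which has probability $O(1/T)$ by Chebyshev's inequality.

It remains to supply $\operatorname{Poisson}(W_i^2/(2T))$ further loops at each node. Add one loop at $i$ if $U_i''\ge2$. The total variation error is at most
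$$\sum_i\left(\frac{W_i^3}{(N\mu)^{3/2}}+W_i^2\left|\frac1{N\mu}-\frac1T\right|+\frac{W_i^4}{T^2}\right).$$
Both errors tend to zero in probability by the law of large numbers, and their laws depend only on $F$ and $c_l$. Bounded convergence completes the proof. ∎

We also use two published results on the weight $e^{-|z|^{2\gamma}}$, applied to even polynomials and written in the variable $w=z^2$. Part (i) is the restricted range inequality of Mhaskar and Saff [18], and part (ii) is the approximation theorem of Lubinsky and Saff [19]; see also [20].

**Theorem A.1.** *Let $\gamma>1$ and $v_m=(B_\gamma m)^{1/\gamma}$.*

*(i) For each $\epsilon>0$ there is $\kappa>0$ such that every polynomial $P$ of degree at most $m$ satisfies*
$$|P(w)|e^{-w^\gamma}\le e^{-\kappa w^\gamma}\max_{0\le s\le v_m}|P(s)|e^{-s^\gamma}\qquad\text{for }w\ge(1+\epsilon)v_m .$$

*(ii) If $f$ is continuous on $[0,\infty)$ and vanishes on $[1,\infty)$, there are polynomials $P_m$ of degree at most $m$ with $\sup_{w\ge0}|P_m(w)e^{-w^\gamma}-f(w/v_m)|\to0$.*

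### A.2. Proof of Theorem 3.1

Absorb the common intensity into $F$, and let $W\sim F$. Write $p_n(w)=\mathbb P(\operatorname{Poisson}(w)>n)$ and $G_n=\mathbb Ep_n(W)$.

**Sufficiency in (a).** Insensitivity gives $\mathbb P(\sqrt W>s-y)\le Ke^y\bar F(s^2)$ for all $s,y\ge0$. By the Poisson Chernoff bound, the probability that exactly one of $D_{il}$ and $W_{il}$ exceeds $s^2$ is at most
$$\mathbb Ee^{-(\sqrt W-s)^2}=\int_0^\infty2ye^{-y^2}\,\mathbb P(|\sqrt W-s|<y)\,dy=o(\bar F(s^2)),$$
where the last step is dominated convergence.

Choose $w_\pm$ with $\bar F(w_\pm)=(1\mp\epsilon)t_N/N$. The exceedance sets of degrees and of weights over $w_\pm$ differ by $o_p(t_N)$ nodes. Hence $w_-\le\hat u_l\le w_+$ with probability tending to one. Up to $o_p(t_N)$, the numerator of $\hat\lambda_{D(N)}$ then lies between $(1\mp\epsilon)\lambda_Ut_N$, and the denominator lies between $(1\mp\epsilon)t_N$. Let $\epsilon\downarrow0$.

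**Necessity in (a).** Take $W_1=W_2$, so that $\lambda_U=1$. Fix $n$ and use the rank $\lfloor N(G_{n-1}+G_n)/2\rfloor$. By Lemma A.1, as $N\to\infty$ both empirical quantiles equal $n$ with probability tending to one, and the estimator tends to $\mathbb Ep_n^2/G_n$. Letting $n$ grow slowly enough with $N$ gives an intermediate sequence. Consistency along it forces
$$\mathbb E[p_n(1-p_n)]=o(G_n).$$

For large $n$ we have $p_n\le2/3$ on $[0,n]$. Thus $G_n\le\bar F(n)+3\mathbb E[p_n(1-p_n)]$, and so $G_n=O(\bar F(n))$. By the central limit theorem, $p_n(1-p_n)$ is bounded below on $|w-n|\le y\sqrt n$ for each fixed $y$. Therefore $\mathbb P(|W-n|\le y\sqrt n)=o(\bar F(n))$ for each $y$, which is square-root insensitivity.

**Part (b).** For $y>0$,
$$\mathbb Ep_n^2\le\bar F(n-y\sqrt n)+p_n(n-y\sqrt n)G_n,\qquad G_n\ge p_n(n-2y\sqrt n)\bar F(n-2y\sqrt n).$$
Since $\gamma>1/2$, we have $\bar F(n-y\sqrt n)=o(\bar F(n-2y\sqrt n))$. Letting $n\to\infty$ and then $y\to\infty$ gives $\mathbb Ep_n^2=o(G_n)$. By Cauchy–Schwarz, $\mathbb P(D_{11}>n,D_{12}>n)=o(G_n)$ for every copula.

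Next, $G_n=\mathbb E\bar F(E_0+\dots+E_n)$ for independent standard exponentials $E_j$. As $\gamma\le1$, we have $\bar F(w+w')\ge\bar F(w)\bar F(w')$, so $G_{n+1}\ge G_0G_n$. We can therefore choose integers $n_\pm$ with $G_{n_\pm}\asymp t_N/N$, $G_{n_-}\ge2t_N/N$ and $G_{n_+}\le t_N/(2N)$. By Lemma A.1, with probability tending to one, $n_-\le\hat u_l\le n_+$ and the denominator is at least $\kappa t_N$. The numerator is $o_p(t_N)$. ∎

### A.3. Proof of Theorem 3.2

Write $x=x_N$, $u=x^{1/\gamma}$ and $\Psi=\Psi(x)$, and fix $\epsilon>0$ with $\log t_N\le(1-2\epsilon)\Psi$. Every fixed power of $x$ is $e^{o(\Psi)}$. Put $w_*=(x+2\Psi)^{1/\gamma}$, so that $N\bar F(w_*)\to0$.

Let $c'=(1+\delta)c$. The constants $\delta,\eta>0$ will be small in terms of $\epsilon$. We identify $F$ with its measure, and for a signed measure $\sigma$ we write
$$\sigma[j]=\int e^{-c'w}\frac{(c'w)^j}{j!}\,\sigma(dw).$$
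Steps 1 and 2 imitate the weights above $u$ by a perturbation below $u$. They produce a signed measure $\varsigma$ on $[0,u]$ such that
$$|\varsigma|\le F/8\qquad\text{and}\qquad N\sum_{j\ge0}\frac{\sigma[j]^2}{F[j]}\to0,\quad\text{where }\sigma=F|_{(u,w_*]}-\varsigma.\tag{A.1}$$

**Step 1: (A.1) for $1/2<\gamma\le1$.** Put
$$\theta=-(\log F')'(u),\quad\Lambda=\theta u=\gamma x+1-\gamma,\quad a=\theta/c'=\sinh^2r,\quad b=\coth r .$$
Then $r$ is bounded and $\Lambda r^2\asymp\Psi$. Moreover, $\Lambda(r\coth r-1)/\Psi$ converges to a limit that tends to $1$ as $\delta\downarrow0$. For $\gamma<1$ this follows from $r\coth r-1\sim a/3$.

Use the variable $y=\theta w$. Since $F'$ is log-convex, the density of $F$ in this variable is at least its tangent exponential $\beta e^{-y}$, where $\beta=F'(u)e^\Lambda/\theta\le e^{\Lambda}t_N/N$. Write
$$F|_{(u,w_*]}=\beta e^{-y}\chi_+(y)\,dy.$$
On its support, $\log\chi_+\le\theta(w-u)-(w^\gamma-u^\gamma)=o(\Psi)$, because either $\gamma=1$ or $w_*/u\to1$. Hence $\|\chi_+\|_2\le e^{o(\Psi)}$.

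The Laguerre functions $e_n(y)=\sqrt{2b}\,e^{-by}\mathrm L_n(2by)$ form an orthonormal basis of $L^2(0,\infty)$. They satisfy $|e_n|\le\sqrt{2b}$ and the following identities, the second of which is the Hille–Hardy formula [21]:
$$\sum_nz^ne_n(y)=\frac{\sqrt{2b}}{1-z}\exp\Big(-by\,\frac{1+z}{1-z}\Big),\qquad|z|<1,$$
$$\frac{1+e^{-2r}}2\sum_ne^{-2rn}e_n(y)e_n(y')=b^2e^{-b^2(y+y')}\sum_j\frac{((1+a)yy'/a^2)^j}{j!^2}.$$
The exponential minorant gives $F[j]\ge\beta a(1+a)^{-j-1}$. Let $\sigma=\beta e^{-y}\chi(y)\,dy$ with $\chi$ bounded and compactly supported. Expanding $\sigma[j]^2$ as a double integral and using the second identity gives
$$\sum_j\frac{\sigma[j]^2}{F[j]}\le\beta\sum_ne^{-2rn}\langle\chi,e_n\rangle^2.\tag{A.2}$$

Put $s=\eta r$ and $m=\lfloor(1-s^2)b\Lambda/2\rfloor$. On $|z|=e^{-2s}$ we have $\operatorname{Re}\frac{1+z}{1-z}\ge\tanh s$. Parseval's identity for the generating function gives
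$$\sum_ne^{-4sn}e_n(y)^2\le\frac{2b\,e^{-2by\tanh s}}{1-e^{-4s}}.$$
Since $\tanh s\ge s-s^3/3$ and $b\Lambda s^3\ge\eta^3\Lambda r^2$, it follows that
$$\rho^2:=\sum_{n<m}\int_\Lambda^\infty e_n^2\,dy\le\frac{e^{-4b\Lambda s^3/3}}{(1-e^{-4s})\tanh s}\le e^{-\kappa\Psi}.$$

The Gram matrix of $e_0,\dots,e_{m-1}$ on $[0,\Lambda]$ is therefore at least $(1-\rho^2)I$. Also, the vector $(\langle\chi_+,e_n\rangle)_{n<m}$ has norm at most $\rho\|\chi_+\|_2$. Hence there is
$$\chi_-=\mathbf 1_{[0,\Lambda]}\sum_{n<m}d_ne_n,\qquad\|d\|_2\le2\rho\|\chi_+\|_2,$$
such that $\chi=\chi_+-\chi_-$ is orthogonal to $e_0,\dots,e_{m-1}$.

Set $\varsigma=\beta e^{-y}\chi_-\,dy$. Since $\|\chi_-\|_\infty\le\sqrt{2bm}\,\|d\|_2\to0$, we have $|\varsigma|\le F/8$. For small $\delta$ and $\eta$ we have $2rm-\Lambda\ge(1-\epsilon)\Psi$. By (A.2),
$$N\sum_j\frac{\sigma[j]^2}{F[j]}\le t_Ne^{\Lambda-2rm}\|\chi\|_2^2\le e^{-\epsilon\Psi+o(\Psi)}\to0 .$$

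**Step 2: (A.1) for $\gamma>1$.** Put $m=\lfloor(1-\epsilon)x/B_\gamma\rfloor$. Let $P$ have degree at most $m$, and let the maximum $M$ of $|P(w)|e^{-w^\gamma}$ on $[0,v_m]$ be attained at $w_0$. Theorem A.1(i) gives $\int_u^\infty|P|\,dF\le KMe^{-\kappa x}$.

On $[w_0,w_0+1/x]\subset[0,u]$, the function $w^\gamma$ varies by at most $1$. By Markov's inequality for polynomials, $|P|\ge|P(w_0)|/2$ on a subinterval of length $(4m^2x)^{-1}$. Thus $\int_0^u|P|\,dF\ge\kappa M(4m^2x)^{-\gamma}$, and so
$$\Big|\int_u^{w_*}P\,dF\Big|\le\frac18\int_0^u|P|\,dF .$$
By the Hahn–Banach theorem in $L^1([0,u],F)$, there is $\varsigma$ on $[0,u]$ with $|\varsigma|\le F/8$ such that $\sigma$ annihilates all polynomials of degree at most $m$.

Integrating over $[u,u+1]$ shows that $F[j]\ge\kappa e^{-x}e^{-c'u}(c'u)^j/j!$. Consequently
$$\sum_j\frac{\sigma[j]^2}{F[j]}\le Ke^x\iint e^{c'(w-u)(w'-u)/u}\,\sigma(dw)\sigma(dw')\le Ke^x\sum_{k>m}\Big(\frac{e\,c'w_*^2}{um}\Big)^k .$$
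Here $w_*^2/(um)=x^{1/\gamma-1+o(1)}$ and $x=o(\Psi)$, so the right side is $e^{-(1-\epsilon+o(1))\Psi}$. Since $\log N=x+\log t_N\le(1-2\epsilon+o(1))\Psi$, (A.1) follows.

**Step 3: the two copulas.** Let $G=F|_{[0,u]}$ and $\tilde G=G/F(u)$. Define the nonnegative measures
$$\nu_1=G/8+F|_{(u,\infty)},\qquad\nu_0=G/8+\varsigma .$$
Their total masses $m_1,m_0$ are at most $1/4$. Write $\operatorname{diag}\nu$ for the image of $\nu$ under $w\mapsto(w,w)$. For $k=0,1$ put
$$\mu_k=\operatorname{diag}\nu_k+\nu_{1-k}\otimes\tilde G+\tilde G\otimes\nu_{1-k}+\operatorname{diag}\big(F-\nu_0-\nu_1-m_{1-k}\tilde G\big).$$
The measure in the last bracket is carried by $[0,u]$ and is at least $\tilde G/4$. Both margins of $\mu_k$ equal $F$, so $\mu_k$ defines a copula $C_{N,k}$.

Under $\mu_1$, we have $W_1=W_2$ whenever either weight exceeds $u$. Under $\mu_0$, the two weights never both exceed $u$. This gives the stated values of $\lambda(q)$.

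**Step 4: indistinguishability.** For finite measures let $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. This quantity is subadditive over sums of measures and does not increase under Markov kernels. Since $\nu_1\ge F/8$ and $\nu_1-\nu_0=\sigma+F|_{(w_*,\infty)}$, (A.1) gives
$$H_N^2:=H^2(\nu_1[\cdot],\nu_0[\cdot])\le16\sum_j\frac{\sigma[j]^2}{F[j]}+2\bar F(w_*)=o(1/N).$$

Consider the law of the pair $(U_{11},U_{12})$ of Lemma A.2 under $\mu_k$. Each of the first three terms of $\mu_k$ contributes the image of $\nu_0[\cdot]$ or $\nu_1[\cdot]$ under a kernel that does not depend on $k$. This kernel splits the count binomially in proportions $c_1:c_2$. For the product terms, it then replaces one coordinate by an independent count whose weight is drawn from $\tilde G$.

The fourth terms are at squared Hellinger distance at most $2(m_1-m_0)^2\le2H_N^2$. The two laws of the pair are therefore at squared distance at most $5H_N^2$. Their $N$-fold products are at total variation distance at most $\sqrt{5N}H_N\to0$, and Lemma A.2 transfers this to $\mathbf A(N)$.

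For any estimator, the risks at $C_{N,0}$ and $C_{N,1}$ now sum to at least $1-o(1)$. The constant estimator $1/2$ shows that $R_N\le1/2$. ∎

### A.4. Proof of Theorem 3.3

We use a weighted average of the two weights to select a level in the tail. A polynomial in their difference then converts this average into their minimum, whose tail determines $\lambda_U$.

**Step 1: choice of level.** We choose a level $v$, write $\ell=\log N-v^\gamma$, and set
$$p=e^{-v^\gamma},\qquad h=\gamma v^{\gamma-1},\qquad L=hv,\qquad a=h/c .$$
The level and a width $\tau$ are chosen as follows.

- If $\gamma\le1/2$, take $\ell=\min(\frac12\log t_N,\sqrt{\log N})$, $\tau^2=2\ell$ and $\epsilon=1/2$.
- If $\gamma>1/2$, fix $\epsilon>0$ with $\log t_N\ge(1+3\epsilon)\Psi(x_N)$, and let $v$ solve $\ell=(1+\epsilon)\Psi(v^\gamma)$. Take $\tau^2=aL=3\Psi(v^\gamma)$ if $\gamma<1$, and $\tau^2=L$ if $\gamma\ge1$.

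In all cases $\tau\to\infty$, $\tau^2\le L$, $\tau^2=O(\ell)$, and
$$v^\gamma-x_N\ge\kappa\tau^2.\tag{A.3}$$
For $\gamma\le1/2$, (A.3) is immediate. For $\gamma>1/2$, the choice of $v$ gives $v^\gamma>x_N$ and
$$(v^\gamma-x_N)+(1+3\epsilon)\big(\Psi(v^\gamma)-\Psi(x_N)\big)\ge2\epsilon\Psi(v^\gamma).$$
Since $\Psi(x)/x^2$ eventually decreases, $\Psi(v^\gamma)-\Psi(x_N)\le2\Psi(v^\gamma)(v^\gamma-x_N)/v^\gamma$. Hence $v^\gamma-x_N\ge\kappa\min(\Psi(v^\gamma),v^\gamma)$, which gives (A.3).

Let $\omega_l=c_l/c$ and $\omega=\min(\omega_1,\omega_2)$. For a node with weights $\mathbf W$ and degrees $(D_1,D_2)$, define
$$X_l=h(W_l-v),\qquad Y=\omega_1X_1+\omega_2X_2,\qquad Z=X_1-X_2,\qquad Q(y)=\mathbb P(X_1>y)/p .$$
Then $Q(0)=1$ and $-(\log Q)'(y)=(1+y/L)^{\gamma-1}$ for $y>-L$.

Call the node *good* if $X_1,X_2\le y_*:=h((2\log N)^{1/\gamma}-v)$. All nodes are good with probability at least $1-2/N$. We have $y_*\le KL$ for $\gamma\le1$, and $y_*\le L^2$ for $\gamma>1$.

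**Step 2: a kernel with small variance.** We construct a real function $\psi$ and, for $|\theta|\le1/\tau$, statistics $f_\theta(D_1,D_2)$ with $\mathbb E[f_\theta\mid\mathbf W]=\psi(Y)e^{\mathrm i\theta Z}$ and the following properties.

- **(K1)** $Q(\tau x)\psi(\tau x)$ converges locally uniformly to a normal density $\varphi(x)$.
- **(K2)** $Q(y-1)|\psi(y)|\le Ke^{-|y|/\tau}$ on $[-L,y_*]$.
- **(K3)** $Q(Y-1)\,\mathbb E[|f_\theta|^2\mid\mathbf W]\le e^{(1-\kappa)\ell-|Y|/\tau}$ for good nodes.

For a complex measure $\Pi$ on a contour, put $\psi(y)=\int e^{sy}\,\Pi(ds)$ and
$$f_\theta=\int e^{-sL}\big(1+a(s+\mathrm i\theta/\omega_1)\big)^{D_1}\big(1+a(s-\mathrm i\theta/\omega_2)\big)^{D_2}\,\Pi(ds).$$
If $D\sim\operatorname{Poisson}(w)$, then $\mathbb E(1+\xi)^D=e^{w\xi}$ and $\mathbb E|1+\xi|^{2D}=e^{w(2\operatorname{Re}\xi+|\xi|^2)}$. Since $a(c_1W_1+c_2W_2)=Y+L$, the conditional mean of $f_\theta$ is as required. By Minkowski's inequality, $\mathbb E[|f_\theta|^2\mid\mathbf W]\le S(Y)^2$, where
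$$S(y)=\int\exp\Big\{y\operatorname{Re}s+\tfrac12a(y+L)\Big(|s|+\frac1{\omega\tau}\Big)^2\Big\}\,|\Pi|(ds).$$
Also $|\psi|\le S$. Below, $\eta\in(0,1/2)$ is a constant that is small in terms of $\epsilon$.

*Case $\gamma<1$.* Here $a\to0$, $aL\le\tau^2=o(L)$ and $\tau^2/3=\ell/(1+\epsilon)$. On a vertical line oriented upwards, take the damped Airy kernel
$$\Pi(ds)=\frac\tau{2\pi\mathrm i}e^{\tau^2\Phi(s-1)}ds,\qquad\Phi(z)=-\frac{z^3}3+\eta(z^2-z^4).$$
We have
$$\operatorname{Re}\Phi(x+\mathrm i\zeta)=-\frac{x^3}3+\eta(x^2-x^4)+(x-\eta+6\eta x^2)\zeta^2-\eta\zeta^4.\tag{A.4}$$
By Cauchy's theorem, $\psi$ and $f_\theta$ do not depend on the line. We may therefore bound them using a different line for each $y$. The line $\operatorname{Re}s=1$ gives
$$e^{-\tau x}\psi(\tau x)=\frac1{2\pi}\int\exp\Big(\mathrm i\zeta x-\eta\zeta^2+\frac{\mathrm i\zeta^3}{3\tau}-\frac{\eta\zeta^4}{\tau^2}\Big)d\zeta .$$
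Since $\log Q(y)=-y+O(y^2/L)$ for $|y|\le L/2$, dominated convergence gives (K1).

On the lines $\operatorname{Re}s=-1$ and $\operatorname{Re}s=1+1/\gamma$, the quartic term in (A.4) and the bound $a(y+L)\le K\tau^2$ give $S(y)\le e^{y\operatorname{Re}s+K\tau^2}$. Use the first line for $y>K_1\tau^2$. Use the second for $y<-K_1\tau^2$, where $Q(y-1)\le e^{(1-y)/\gamma}$. If $K_1$ is large, both give $S\le1$ and $Q(y-1)S(y)\le Ke^{-|y|/2}$. This proves (K2) and (K3) for $|y|>K_1\tau^2$.

Now let $|y|\le K_1\tau^2$. For $|x|\le\eta/4$, (A.4) is at most $x^2-\eta\zeta^2/2$, so $|\psi(y)|\le Ke^{y+xy+\tau^2x^2}$. Choose $x$ to be a small negative multiple of $y/\tau^2$. As $\tau^2=o(L)$, this gives $Q(y-1)|\psi(y)|\le Ke^{-\kappa y^2/\tau^2}$, and hence (K2).

For (K3), use the line $s=\frac12+\mathrm i\zeta$, on which
$$\operatorname{Re}\Phi(s-1)+\frac{1+\eta}2|s|^2=\frac16+\eta\Big(\frac5{16}+\zeta^2-\zeta^4\Big)\le\frac16+\eta(2-\zeta^2).$$
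Since $a(y+L)\le(1+o(1))\tau^2$, we get $Q(y-1)S(y)^2\le e^{(1/3+5\eta)\tau^2}$. As $|y|/\tau=o(\ell)$, (K3) follows for small $\eta$.

*Case $\gamma=1$.* Write $r=r_c$ and $b=\coth r$. Here $a=\sinh^2r$ and $Q(y)=e^{-y}$ for $y\ge-L$. Put $k=\lceil\eta L\rceil$, $m=\lfloor(bL-k)/2\rfloor$ and
$$J(z)=e^{Lz}(1-z/b)^m(1+z/b)^{-m-k}.$$
Take $\Pi(ds)=\frac\tau{2\pi\mathrm i}J(s-1)\,ds$ on the positively oriented circle $|1+as|=\cosh r$, which encloses the pole $s=1-b$. For $y\ge-L$, the contour defining $\psi(y)$ can be opened to any line $\operatorname{Re}s=1+x$ with $x>-b$.

Near zero, $\log J(z)=kz^2/(2b^2)+O(|z|+L|z|^3)$. For $|x|\le1/\tau$, Bernoulli's inequality gives $1+\zeta^2/(b-x)^2\le(1+\zeta^2/(b+x)^2)^{1+K/\tau}$. Hence
$$|J(x+\mathrm i\zeta)|\le K\big(1+\zeta^2/(b+x)^2\big)^{-k/4}.$$
Taking $x=0$ proves (K1) by dominated convergence. Taking $x=-\operatorname{sgn}(y)/\tau$ proves (K2).

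On the circle we have $\operatorname{Re}s+a|s|^2/2=1/2$. Writing $1+as=e^{\mathrm i\phi}\cosh r$ and $z=s-1$, we also have
$$\Big|\frac{b-z}{b+z}\Big|=\Big|\frac{e^r-e^{\mathrm i\phi}}{e^{\mathrm i\phi}-e^{-r}}\Big|=e^r .$$
Therefore, on $[-L,y_*]$,
$$Q(y-1)S(y)^2\le e^{2rm-L+O(\eta)L}\le e^{(1+O(\eta))\Psi(v)},$$
which gives (K3) for small $\eta$.

*Case $\gamma>1$.* Put $m=\lceil(1+\eta)v^\gamma/B_\gamma\rceil$ and $k=\lceil\eta L\rceil$. Take $P_m$ from Theorem A.1(ii), for a function $f$ equal to $1$ near $\lim v/v_m<1$. With $w=v+y/h$, define the polynomial
$$\psi(y)=K_2\,p\,P_m(w)\Big(1-\frac{y^2}{K_1^2L^2}\Big)^k,$$
where $K_1$ is large. Since $pQ(y)=e^{-w^\gamma}$, (K1) holds for a suitable normalizing constant $K_2$.

For $-L\le y\le K_1L$, we have $Q(y-1)\le KQ(y)$ and $Q(y)|\psi(y)|\le Ke^{-\kappa y^2/L}$. For $y>K_1L$, we have $w\ge2v_m$, $y\le w^\gamma$ and $Q(y-1)/Q(y)=e^{o(w^\gamma)}$, and the last factor of $\psi$ is at most $e^{4y/K_1}$ in modulus. Theorem A.1(i) then gives $Q(y-1)|\psi(y)|\le Ke^{-\kappa y}$ there. This proves (K2).

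Write $\psi(y)=\sum_{j\le n}\psi_j(y/L)^j$, where $n=m+2k=O(L)$. A polynomial of degree $n$ bounded by $1$ on $[-1,1]$ has coefficients at most $3^n$ in modulus. Since $|\psi|\le e^{KL}$ on $[-L,L]$, we get $|\psi_j|\le e^{KL}$. Take
$$\Pi(ds)=\frac1{2\pi\mathrm i}\sum_{j\le n}\psi_j\,j!\,L^{-j}s^{-j-1}ds\qquad\text{on }|s|=a^{-1/2}.$$
As $1\le a\le K\tau^2$, this gives $S(y)^2\le a^ne^{K(L+|y|)}$. Because $\gamma>1$, we have $Q(y-1)e^{(K+1)|y|}\le e^{O(L)}$ for all $y\ge-L$. Finally $n\log a=(1+O(\eta))\Psi(v^\gamma)$ and $L=o(\ell)$. This proves (K3) for small $\eta$.

**Step 3: the estimator and its variance.** Write $X_\vee=\max(X_1,X_2)=Y+Z_\vee$ and $X_\wedge=\min(X_1,X_2)=Y-Z_\wedge$. Both $Z_\vee$ and $Z_\wedge$ are continuous functions of $Z$ lying between $\omega|Z|$ and $|Z|$.

Fix $\rho>0$. There is a real polynomial $P$, of some degree $d$, such that
$$|P(Z)-e^{-Z_\wedge}|\le\rho\,e^{\omega|Z|}\qquad\text{for all values of }Z.\tag{A.5}$$
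This is a classical case of Bernstein's approximation problem. Indeed, suppose that a finite signed measure $\mu$ annihilates every $z^je^{-\omega|z|}$. The Fourier transform of $e^{-\omega|z|}\mu(dz)$ is analytic in a strip and vanishes to infinite order at zero, so $\mu=0$. Hence these functions span a dense subspace of $C_0(\mathbb R)$.

Expand
$$\tilde P(z):=P\big(\tau^2\sin(z/\tau^2)\big)=\sum_{|j|\le d}\alpha_je^{\mathrm ijz/\tau^2}.$$
Then $\sum_j|\alpha_j|\le K\tau^{2d}$, $|\tilde P(z)|\le K(1+|z|)^d$, and $\tilde P\to P$ locally uniformly. Put $f=\operatorname{Re}\sum_j\alpha_jf_{j/\tau^2}$, so that $\mathbb E[f\mid\mathbf W]=\psi(Y)\tilde P(Z)$. The estimator is the projection onto $[0,1]$ of
$$\frac1{N\tau p}\sum_{i=1}^Nf(D_{i1},D_{i2}).\tag{A.6}$$
Restricting the sum to good nodes changes the risk by at most $2/N$. We analyze the restricted sum, and write $\mathbb E^*$ for expectation on the event that the node is good.

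For every copula, $\mathbb P(Y>j,\ |Z|\ge z)\le2pQ(j+\omega z)$. For good nodes this event is empty unless $j+\omega z\le y_*$. It follows that
$$\mathbb E^*\big[(1+|Z|)^{d+1};\,Y>j\big]\le KpQ(j)\,e^{|j|/(2\tau)}.\tag{A.7}$$
For $j\ge-L/2$, this holds because $-(\log Q)'$ is bounded below on $[-L/2,y_*]$. For $j<-L/2$, use $|Z|\le KL^2\le K(|j|/\tau)^4$.

Sum (K3) over the events $\{j<Y\le j+1\}$ and apply (A.7). This gives $\mathbb E^*f^2\le K\tau^{4d+1}pe^{(1-\kappa)\ell}$. Since $Np=e^\ell$, Lemma A.1 bounds the variance of the restricted version of (A.6) by $K\tau^{4d}e^{-\kappa\ell}$, which tends to zero.

**Step 4: the bias.** Choose a smooth function $\varphi_M$ with $0\le\varphi_M\le\varphi$ that equals $\varphi$ on $[-M,M]$ and vanishes outside $[-M-1,M+1]$. Put $g(y)=\varphi_M(y/\tau)/Q(y)$. By (K1), (K2) and (A.7),
$$\lim_{M\to\infty}\limsup_{N\to\infty}\ \sup_C\ \frac1{\tau p}\,\mathbb E^*\big|(\psi(Y)-g(Y))\tilde P(Z)\big|=0.\tag{A.8}$$

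Fix $M$. On $|y|=O(\tau)$ we have $-(\log Q)'(y)\to1$ uniformly. Hence, on $\{|Z|\le M'\}$ with $M'$ fixed,
$$g(Y)e^{-Z_\wedge}-g(X_\wedge)\qquad\text{and}\qquad g(Y)e^{Z_\vee}-g(X_\vee)$$
are both $o(1)\mathbf 1\{|Y|\le(M+2)\tau\}/Q(Y)$. By (A.7), these errors have expectation $o(\tau p)$.

Also by (A.7), and since $X_\wedge\le Y$, the event $\{|Z|>M'\}$ contributes $O(\tau p/M')$ to both $\mathbb E^*|g(Y)\tilde P(Z)|$ and $\mathbb E^*g(X_\wedge)$. Apply (A.5), let $N\to\infty$, and then let $M'\to\infty$. We obtain
$$\mathbb E^*\big|g(Y)\tilde P(Z)-g(X_\wedge)\big|\le\rho\,\mathbb Eg(X_\vee)+o(\tau p)\le2\rho\,\mathbb Eg(X_1)+o(\tau p).\tag{A.9}$$
Replacing $\mathbb E^*g(X_\wedge)$ by $\mathbb Eg(X_\wedge)$ costs at most $e^{O(\tau)}N^{-2}=o(p)$.

Integration by parts gives
$$\mathbb Eg(X_1)=p\int g'Q\,dy=\tau p\Big(\int\varphi_M+o(1)\Big),\qquad\int|g'|Q\,dy=O(\tau).$$
By (A.3), $pQ(y)\le t_N/N$ on the support of $g$. For $C\in\mathcal C_N$ we therefore have
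$$\mathbb Eg(X_\wedge)=\int g'(y)\,pQ(y)\,\lambda(1-pQ(y))\,dy=\lambda_U\,\mathbb Eg(X_1)+O(\varepsilon_N\tau p).$$

Combine this with (A.8) and (A.9), and let $M\to\infty$. The bias is at most $2\rho+o(1)$, uniformly over $\mathcal C_N$. Together with Step 3, this gives $\limsup R_N\le2\rho$. Letting $\rho\downarrow0$ slowly with $N$ completes the proof. ∎
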